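# Asymptotic delay times of restarted sequential tests based on U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential change point test needs a historic data set without changes, and it needs a new one after every alarm. If monitoring resumes at once, the only suitable data are those observed since the change. Each delay time is then the length of the historic data set for the next change. We study this feedback for tests based on $U$-statistics, including the difference-of-means (DOM) and the Wilcoxon test, at a fixed level $\alpha$.

The logarithms of the standardized delays converge to an AR(1) process with coefficient $-1/2$ and distribution-free innovations. For changes $L$ observations apart, the delays approach the order $L^{2/3}$. For spacings between $L^b$ and $L$, the critical exponent for detecting every change in time is $b=4/5$. False alarms give the stationary delay a power tail with index $4\zeta$, where $\zeta=\zeta(\alpha)$ solves an explicit equation. For the Gaussian DOM test, restarted at the true change points, we find the growth exponent of the longest delay. We also show that, unless the jumps are very large, the first missed change has index $L^{1+\zeta/3+o_P(1)}$.

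## 1 Introduction

The monitoring procedures of Chu, Stinchcombe and White [5] and Horváth et al. [9] compare incoming observations with a fixed historic data set of length $m$. Kirch and Stoehr [12] make this comparison with a two-sample $U$-statistic. Limit laws for the delay after an early change go back to [1], see also [7].

Kirch and Stoehr [13] extend these laws to late changes, which occur after about $m^\beta$ monitoring steps with $\beta\ge1$. With a diverging threshold, they obtain a normal limit whose centering depends on the historic data. For degenerate kernels, $\beta=1$ and a constant threshold, non-normal limits are given in [3]. All of these results concern one change, and $m$ is given in advance.

Now suppose that changes keep occurring, and that after each alarm the observations since the last change become the historic data set. Then $m$, and with it $\beta$, is produced by the procedure itself. By [13], a short historic data set means a long delay for a late change, so a quick detection slows down the next one. We ask whether this feedback is stable, which delays it produces, and for how long the procedure keeps up with the changes.

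To be precise, let $h$ be a kernel with $h(x,y)=-h(y,x)$. For the historic data set $X_{s+1},\dots,X_b$ and $n\ge b$, put
$$\Gamma(s,b,n)=\frac1{b-s}\sum_{i=s+1}^{b}\sum_{l=b+1}^{n}h(X_i,X_l).$$
The DOM test uses $h_D(x,y)=y-x$, and the Wilcoxon test uses $h_W(x,y)=\frac12\operatorname{sign}(y-x)$. With the weight function of [13], an alarm is raised at the first $n>b$ such that
$$|\Gamma(s,b,n)|>c\,\sigma\,\frac{n-s}{\sqrt{b-s}}.\tag{1.1}$$
Here $\sigma$ is defined in Assumption 1 below. The constant $c$ satisfies $P(T<1)=\alpha\in(0,1)$, where $T$ is the exit time of a standard Wiener process $W$ from $[-c,c]$.

The **restarted procedure** begins with $(s,b)=(0,m)$. After an alarm at time $n$, it continues with $(s,b)=(\hat s(n),n)$, where $\hat s(n)<n$ locates the most recent change. A false alarm therefore just lengthens the historic data set.

Restarting is a standard device, see for example [16, 17]. For detectors that keep rescanning the past, multiple changes are treated in [8, 18]. Such detectors can attain logarithmic delays [2, 18], and our aim is to understand (1.1), not to compete with them. The closest work we know is by Jarboui and Perchet [10]. For a likelihood ratio method, they describe how delays degrade later estimates until a change is missed, and they examine this by simulation. We are not aware of earlier limit theorems for the feedback between successive delays.

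Section 2 contains the results and the main ideas of the proofs. Section 3 compares the two kernels, and Section 4 concludes. All proofs are in Section 5.

## 2 Asymptotic delay times

Let $0=t_0<t_1<\dots$ be the change points and $L_j=t_{j+1}-t_j$. Segment $j$ consists of
$$X_{t_j+i}=Y_{j,i},\qquad 1\le i\le L_j.$$
The lengths $L_j$ and $m$ depend on a parameter $L\to\infty$, while the distributions are fixed.

**Assumption 1.**

(i) The $Y_{j,i}$ are independent with $Y_{j,i}\sim F_j$, and $h$ is square integrable under $F_j\otimes F_j$ and $F_j\otimes F_{j+1}$.

(ii) With $g_j(y)=\mathrm E\,h(Y_{j,1},y)$, we have $\operatorname{Var}g_j(Y_{j,1})=\sigma^2>0$ for all $j$.

(iii) $\Delta_j=\mathrm E\,h(Y_{j-1,1},Y_{j,1})\ne0$ for $j\ge1$.

Condition (ii) holds for the DOM kernel under mean changes. It holds for the Wilcoxon kernel, with $\sigma^2=1/12$, whenever the $F_j$ are continuous.

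Let $t_j+D_j$ be the time of the first alarm after $t_j$, and set $D_0=m$. We call change $j$ **missed** if $D_j>L_j$. The alarms in $(t_j+D_j,t_{j+1}]$ are false alarms, and $N_j$ is their number. The standardizing sequences are
$$a_0=m,\qquad a_{j+1}=\frac{\sigma L_j}{|\Delta_{j+1}|\sqrt{a_j}}.\tag{2.1}$$

### 2.1 Selection of the historic data

We first consider a fixed number $J$ of changes.

**Assumption 2.** We have $m\to\infty$, and for $0\le j<J$:

(i) $a_j/L_j\to0$.

(ii) For every $\epsilon>0$, with probability tending to one, $t_j\le\hat s(n)<t_j+\epsilon a_j$ for all $n\in[t_j+\epsilon a_j,\,t_{j+1}]$.

By (2.1) and (i), $a_{j+1}\to\infty$ and $a_{j+1}=o(L_j)$ for $j<J$.

Condition (ii) is trivial for the **exact restart** $\hat s(n)=\max\{t_j:t_j<n\}$, which models an inspection that dates the change. It can also be met from the data. With $q=\lceil\log^2n\rceil$, let $\hat s(n)$ be the largest $s\in[q,n-q]$ such that
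$$q^{-1}|\Gamma(s-q,s,s+q)|>(\log n)^{-1/4},$$
and let $\hat s(n)=0$ if there is none. This is a standard moving sum estimator.

**Proposition 1.** *Let $h$ be bounded and $m\to\infty$, and let Assumptions 1 and 2(i) hold. If $\log^2t_{j+1}=o(a_j)$ for $j<J$, then this estimator satisfies Assumption 2(ii).*

### 2.2 Joint asymptotic distribution of the delay times

**Definition 1.** Let $(W_i,T_i)$, $i\ge1$, be independent copies of $(W,T)$, and let $\nu+1$ be the first index with $T_i>1$. Put
$$\Pi=\prod_{i=1}^{\nu}(1-T_i),\qquad \chi=c-W_{\nu+1}(1),\qquad \xi=\chi\sqrt\Pi .$$

The law of $(\nu,\xi)$ depends only on $\alpha$, and $P(\nu\ge i)=\alpha^i$. Let $(\nu_j,\xi_j)$, $j\ge0$, be independent copies of this pair.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*a) If $a_J/L_J\to0$, then*
$$\Big(N_{j-1},\frac{D_j}{a_j}\Big)_{1\le j\le J}\xrightarrow{\ \mathcal D\ }(\nu_j,V_j)_{1\le j\le J},\qquad\text{where } V_0=1,\quad V_j=\frac{\xi_j}{\sqrt{V_{j-1}}}.$$

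*b) If $a_J/L_J\to\infty$, then change $J$ is missed with probability tending to one.*

Thus $\log V_j=-\frac12\log V_{j-1}+\log\xi_j$. The feedback is stable, and long and short delays tend to alternate.

### 2.3 Consequences for regular and irregular spacings

**Corollary 1.** *Let $L_j=L$, $|\Delta_j|=\Delta$, $m\to\infty$ and $m=o(L)$. Then $a_j/L\to0$ for every $j$, and*
$$a_j=a_*\,(m/a_*)^{(-1/2)^j},\qquad a_*=(\sigma L/\Delta)^{2/3}.$$

**Remark 1.** Let $m=\lfloor L^{1/\beta_1}\rfloor$ with $\beta_1>1$. In the classification of [13], change $j$ then has exponent $\beta_j$, where
$$\beta_{j+1}=\frac{2\beta_j}{2\beta_j-1}\longrightarrow\frac32 .$$
Restarting thus singles out one superlinear regime.

The scale $a_*$ also solves a design problem. If the length $m$ were prescribed, monitoring could resume only once the change had been detected and $m$ new observations collected. This takes a time of scale $\max\{m,\sigma L/(\Delta\sqrt m)\}$, which is smallest at $m=a_*$. The restarted procedure approaches this scale without knowing $L$ or $\Delta$.

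Irregular spacings amplify the alternation, so the spacing $L^{2/3}$ is not always enough.

**Corollary 2.** *Let Assumption 1 hold, let the restart be exact, and let $m=\lfloor L^{2/3}\rfloor$. Consider spacings with $L^b\le L_j\le L$, where $2/3<b<1$.*

*a) If $b>4/5$, then for every $J$ and all such spacings, with probability tending to one none of the first $J$ changes is missed.*

*b) If $b<4/5$, then for some $J$ and some such spacings, change $J$ is missed with probability tending to one.*

To describe the stationary law, put
$$\rho(\lambda)=\mathrm E\big[(1-T)^{-\lambda};\,T<1\big],\qquad\lambda<1.$$
The density of $T$ is bounded, continuous and positive. Hence $\rho$ increases continuously from $\alpha$ to $\infty$ on $[0,1)$, and there is a unique $\zeta\in(0,1)$ with
$$\rho(\zeta)=1.\tag{2.2}$$
For $\alpha=5\%$, numerical evaluation gives $\zeta\approx0.88$.

**Theorem 2.** *As $j\to\infty$, $V_j$ converges in distribution to $V=\prod_{i\ge0}\xi_i^{(-1/2)^i}$. There are constants $C_1,C_2\in(0,\infty)$ such that, as $x\to\infty$,*
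$$P(V>x)\sim C_1x^{-4\zeta},\qquad P(V<1/x)\sim C_2x^{-2\zeta}.$$

The first standardized delay $V_1$ is bounded by $2c$. The stationary one has an infinite fourth moment at every level $\alpha$.

### 2.4 The longest delay and the first missed change

The heavy tail matters when many changes are monitored. We now let their number grow like a power of $L$. This cannot be treated by weak convergence, and we use a more specific model.

**Assumption 3.** The DOM kernel and the exact restart are used, $L_j=L$ and $m=\lfloor L^{2/3}\rfloor$. Moreover $F_j=N(\mu_j,\sigma^2)$ with $|\mu_j-\mu_{j-1}|=\Delta>0$.

**Theorem 3.** *Let Assumption 3 hold.*

*a) For $0<\vartheta<1+\zeta/3$,*
$$\frac{\log\max_{j\le L^\vartheta}D_j}{\log L}\xrightarrow{\ P\ }\varphi(\vartheta)=\begin{cases}\dfrac23+\dfrac{\vartheta}{4\zeta},&\vartheta\le\zeta/3,\\[2mm]\dfrac34+\dfrac{\vartheta-\zeta/3}{4},&\vartheta\ge\zeta/3.\end{cases}$$

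*b) If $\Delta<4c\sigma$, the index $J^*$ of the first missed change satisfies*
$$\frac{\log J^*}{\log L}\xrightarrow{\ P\ }1+\frac\zeta3 .$$

At the 5% level, part b) covers jumps of up to $8.9$ standard deviations, and the exponent is about $1.29$. The first branch of $\varphi$ is what Theorem 2 suggests. The second branch cannot be seen in the stationary law.

### 2.5 Main proof ideas

In the time scale $1-b/n$, the weighted statistic for a historic data set of length $b$ behaves like a Wiener process. A false alarm therefore multiplies this length by $(1-T)^{-1}$. When the next change arrives, the length has grown from $D_j$ to about $D_j/\Pi$, and the weighted statistic is at distance $\chi$ from the threshold. The drift covers this distance in about $\chi\sigma L_j\sqrt{\Pi/D_j}/|\Delta_{j+1}|$ steps, which is the recursion of Theorem 1.

An extreme delay arises in three stages:

1. A run of false alarms multiplies the historic length by $x$, which has probability about $x^{-\zeta}$.
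2. The next change is detected very quickly.
3. The resulting short historic data set delays the change after that.

The power law in the first stage is the one familiar from ruin theory and random products [6, 11]. A historic data set cannot outgrow its segment, so this stage can shorten a delay only to the order $\sqrt L$. Shorter delays require the statistic to be unusually close to the threshold when the change occurs. This causes the kink in $\varphi$.

The main technical difficulty in Theorem 3 is that each historic data set is a stopped sample, so its length and its mean are dependent. Lemmas 4 and 5 show that this dependence does not alter the exponents.

## 3 Restarted DOM versus restarted Wilcoxon procedures

Consider mean changes of absolute size $d$, with continuous errors of variance $\sigma_D^2$. In [13] the two kernels are compared through their signal-to-noise ratios. For independent errors $Y,Y'$, the quotient of these ratios is
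$$R=\frac{\sigma_W/|\Delta^W|}{\sigma_D/d}=\frac{d}{\sqrt{12}\,\sigma_D\,P(0<Y-Y'<d)}.$$

The limit law in Theorem 1a) is the same for both kernels. Hence the ratio of any two corresponding quantiles of $D_j$ converges to the ratio of the scales. By (2.1), this ratio is
$$a_j^W/a_j^D=R^{\frac23(1-(-1/2)^j)}.$$
It equals $R$ at the first change and $\sqrt R$ at the second, and it tends to $R^{2/3}$.

The quicker kernel stays quicker, but it loses part of its lead because it leaves itself less historic data. For $d=1$ and standard normal errors, the ratio moves from about $1.11$ to $1.07$. For $t(3)$ errors it moves from about $0.78$ to $0.85$.

## 4 Conclusions

When a sequential test supplies its own historic data, the successive delays follow a stable autoregression on the logarithmic scale. The exponents $2/3$ and $4/5$ depend neither on the kernel nor on the level. The extreme delays do depend on the level, through (2.2). The missed changes in Theorem 3b) come from very short historic data sets, which supports imposing a minimal length in practice.

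We have assumed independent observations, changes of fixed size, known $\sigma$ and the weight function in (1.1). Theorem 3 is proved only for the Gaussian DOM test with exact restart. We expect the same exponents in part a) for the Wilcoxon test, but have not proved this.

## 5 Proofs

### 5.1 Proofs of Sections 2.1 and 2.2

**Proof of Proposition 1.** By the bounded differences inequality [14], $q^{-1}\Gamma(s-q,s,s+q)$ deviates from its mean by more than $(\log n)^{-1/4}$ with probability at most $2\exp(-\log^{3/2}n/(4\|h\|_\infty^2))$. The sum of these bounds over $s\le n$ and $n\ge\epsilon a_j$ tends to zero.

For $n\in[t_j+\epsilon a_j,t_{j+1}]$ we have $q=o(a_j)$, and $a_j=o(L_{j-1})$ if $j\ge1$. The mean is $0$ for $t_j+q\le s\le n-q$, and it is $\Delta_j$ for $s=t_j$, $j\ge1$. Hence $t_j\le\hat s(n)<t_j+q$ for all these $n$, with probability tending to one. ∎

The next lemma is the usual Rademacher–Menshov argument.

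**Lemma 1.** *Suppose that for every interval $I\subset\{1,\dots,A\}$ the sums $\sum_{i\in I}r_{il}$, $l\ge1$, are martingale differences with second moments at most $C|I|$. Put $R(n)=\max_I|\sum_{l\le n}\sum_{i\in I}r_{il}|$. Then*
$$\mathrm E\max_{n\le N}R(n)^2\le C'AN\log^2(2A),\qquad \mathrm E\sup_n\frac{R(n)^2}{(n+A)^2}\le C'\log^2(2A).$$

*Proof.* Every $I$ is a disjoint union of $O(\log2A)$ dyadic intervals, and all dyadic intervals together have total length $O(A\log2A)$. The Cauchy–Schwarz and Doob inequalities give the first bound. The second follows by summing over the blocks ending at $N=2^kA$, $k\ge0$. ∎

**Proof of Theorem 1.** *Step 1: uniform expansions.* Extend each segment to an infinite i.i.d. sequence, and put $Z_j(n)=\sigma^{-1}\sum_{i\le n}g_j(Y_{j,i})$. The summands are centered because $h$ is antisymmetric.

Let $B_j(u)=\widetilde W_j(u)/u$ with independent Wiener processes $\widetilde W_j$. By Donsker's theorem, the Hájek–Rényi inequality and Skorokhod's representation, the samples can be constructed so that, for every $K$ and $j<J$,
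$$\sup_{n\ge a_j/K}\big|\sqrt{a_j}\,Z_j(n)/n-B_j(n/a_j)\big|=o_P(1).$$
Assumption 2(ii) remains true with $\epsilon$ replaced by some sequence $\epsilon_L\to0$.

Fix $j<J$, write $a=a_j$, and count time from $t_j$. Hoeffding's decomposition reads $h(x,y)=g_j(y)-g_j(x)+r(x,y)$ with a degenerate kernel $r$. For $0\le s<b\le n\le L_j$ it gives
$$\frac{\Gamma(s,b,n)}{\sigma(n-s)}=\frac{Z_j(n)-Z_j(s)}{n-s}-\frac{Z_j(b)-Z_j(s)}{b-s}+\frac{\sum_{s<i\le b<l\le n}r(Y_{j,i},Y_{j,l})}{\sigma(b-s)(n-s)}.$$

Let $s\le\epsilon_La$ and $a/K\le b\le Ka$. By Lemma 1 with $r_{il}=r(Y_{j,i},Y_{j,l})1_{\{i<l\}}$, the last term is uniformly $O_P(a^{-1}\log a)$. Also $\max_{s\le\epsilon_La}|Z_j(s)|=o_P(\sqrt a)$. Hence, uniformly in $s,b,n$,
$$\frac{\sqrt a\,\Gamma(s,b,n)}{\sigma(n-s)}=B_j(n/a)-B_j(b/a)+o_P(1).\tag{5.1}$$

Next let $l\le\min(Ka_{j+1},L_{j+1})$. Apply Hoeffding's decomposition under $F_j\otimes F_{j+1}$ to $\Gamma(s,b,L_j+l)-\Gamma(s,b,L_j)$. The constant term is $l\Delta_{j+1}$. Uniformly in $s,b,l$, the other three terms are bounded as follows:

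- The historic linear term is $o_P(a_{j+1})$, by the law of large numbers.
- The monitoring linear term is $O_P(\sqrt{a_{j+1}})$, by Doob's inequality.
- The degenerate term is $O_P(\sqrt{a_{j+1}/a}\,\log a)$, by Lemma 1.

Since $a_{j+1}=o(L_j)$ and $B_j(L_j/a)\to0$, we obtain from (2.1) and (5.1), again uniformly,
$$\frac{\sqrt a\,\Gamma(s,b,L_j+l)}{\sigma(L_j+l-s)}=-B_j(b/a)+\operatorname{sign}(\Delta_{j+1})\frac l{a_{j+1}}+o_P(1).\tag{5.2}$$
An alarm occurs when the left side of (5.1) or (5.2) exceeds $c\sqrt{a/(b-s)}=c/\sqrt{b/a}+o(1)$ in absolute value.

*Step 2: the limiting alarms.* We argue by induction on $j$. Suppose that $D_j/a_j\to V_j>0$ in probability, where $V_j$ is a function of $B_0,\dots,B_{j-1}$. Define
$$u_0=V_j,\qquad u_{i+1}=\inf\{u>u_i:|B_j(u)-B_j(u_i)|>c/\sqrt{u_i}\}.$$
The process $B_j$ has independent increments, and $B_j(u')-B_j(u)$ has variance $1/u-1/u'$ for $u<u'$. Apply the strong Markov property to $B_j(\cdot)-B_j(u_0)$. On $\{u_i<\infty\}$, it shows that
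$$W_{i+1}(t)=\sqrt{u_i}\,\big(B_j(u_i/(1-t))-B_j(u_i)\big),\qquad0\le t\le1,$$
with $B_j(\infty)=0$, is a Wiener process. It is independent of $B_0,\dots,B_{j-1}$ and of the increments of $B_j$ on $[u_0,u_i]$.

We have $u_{i+1}=u_i/(1-T_{i+1})$ if $W_{i+1}$ leaves $[-c,c]$ at a time $T_{i+1}<1$, and $u_{i+1}=\infty$ otherwise. Thus the last finite term is $u_\nu=V_j/\Pi$, and $W_{\nu+1}(1)=-\sqrt{u_\nu}B_j(u_\nu)$.

*Step 3: convergence.* Almost surely, $\nu$ is finite, each of $W_1,\dots,W_\nu$ crosses the boundary immediately after first touching it, and $\max_{[0,1]}|W_{\nu+1}|<c$. At such paths, the successive exit times are continuous under uniform perturbations of the path, the starting time and the threshold.

By (5.1) and the subsequence principle, $P(N_j=\nu)\to1$, and the false alarm times divided by $a$ converge in probability to $u_1,\dots,u_\nu$. If $a_{j+1}=o(L_{j+1})$, then (5.2) yields
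$$\frac{D_{j+1}}{a_{j+1}}\xrightarrow{\ P\ }\frac{c-\operatorname{sign}(\Delta_{j+1})W_{\nu+1}(1)}{\sqrt{u_\nu}}=:V_{j+1}.$$
By symmetry, $(\nu,V_{j+1}\sqrt{V_j})$ has the law of $(\nu,\xi)$, and it is independent of $B_0,\dots,B_{j-1}$. This proves a).

In case b), take $j=J-1$. The drift in (5.2) then vanishes uniformly in $l\le L_J$. Since $|W_{\nu+1}(1)|<c$, with probability tending to one there is no alarm in segment $J$. ∎

### 5.2 Proofs of Section 2.3

Corollary 1 follows from (2.1) by induction.

**Proof of Corollary 2.** Put $d_-=(4b-2)/3$ and $d_+=(4-2b)/3$. Then $d_-\le2/3\le d_+$, $d_+=1-d_-/2$ and $d_-=b-d_+/2$. By induction in (2.1), $L^{d_-}=O(a_j)$ and $a_j=O(L^{d_+})$. If $b>4/5$, then $d_+<b$, and Theorem 1a) applies.

If $b<4/5$, choose $b'\in(b,4/5)$. Let $L_j=L$ for even $j$ and $L_j=\lceil L^{b'}\rceil$ for odd $j$. Then $a_j$ has exact order $L^{d_j}$, where $d_j\to(4-2b')/3>b'$ along odd $j$. Let $J$ be the first index with $d_J\ge b'$. Replace $L_J$ by $\lceil L^b\rceil$, which leaves $a_J$ unchanged, and apply Theorem 1b). ∎

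We use the following standard estimate for Brownian motion killed outside an interval. Uniformly in $t\in[1/2,1]$, and up to positive constant factors,
$$P\big(T>t,\ c-W(t)\in dy\big)\asymp y(2c-y)\,dy,\qquad0<y<2c.\tag{5.3}$$

**Proof of Theorem 2.** The variables $\chi$ and $\Pi$ are independent. We have $\chi\le2c$, and $\mathrm E\chi^{-q}<\infty$ for $q<2$ by (5.3). Summing over the values of $\nu$ gives
$$\mathrm E\,\xi^z=\frac{(1-\alpha)\,\mathrm E\chi^z}{1-\rho(-z/2)}<\infty,\qquad z>-2\zeta.$$
In particular $\mathrm E|\log\xi|<\infty$, so the product defining $V$ converges almost surely. Since $V_j$ has the law of the product of its first $j$ factors, $V_j$ converges in distribution to $V$.

The variable $-\log\Pi$ is the lifetime of a terminating renewal process. Its defective step law is absolutely continuous and has moment generating function $\rho$. As $\rho(\zeta)=1$ and $\rho'(\zeta)<\infty$, Cramér's estimate [6, Section XI.6] gives
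$$P(1/\Pi>x)\sim\frac{1-\alpha}{\zeta\rho'(\zeta)}\,x^{-\zeta}.$$

We combine this with Breiman's lemma [4]. It states that if $P(X>x)\sim Cx^{-q}$, and $Y>0$ is independent of $X$ with a finite moment of some order above $q$, then $P(XY>x)\sim C\,\mathrm E[Y^q]\,x^{-q}$.

For the upper tail, write $\xi_i=\chi_i\sqrt{\Pi_i}$ and
$$V=\Pi_1^{-1/4}\,Y,\qquad Y=\xi_0\,\chi_1^{-1/2}\prod_{i\ge2}\xi_i^{(-1/2)^i}.$$
For $4\zeta<q<\min(4,16\zeta)$, each factor of $Y$ has a finite $q$th moment. Since $\log\mathrm E\xi^z=O(|z|)$ near $0$, Fatou's lemma gives $\mathrm EY^q<\infty$, and Breiman's lemma applies.

For the lower tail, write $1/V=\Pi_0^{-1/2}\cdot\chi_0^{-1}\sqrt{V'}$, where $V'$ is a copy of $V$ independent of $(\Pi_0,\chi_0)$. The second factor has finite moments of all positive orders below $\min(2,8\zeta)$, and this minimum exceeds $2\zeta$. Breiman's lemma applies again. ∎

### 5.3 Proof of Theorem 3

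Let $\sigma=1$, let $L$ be large, and put $\ell=\log L$. The letters $C$ and $p$ denote positive constants that may change from line to line and do not depend on $L$ or $j$. We write $x\lesssim y$ for $x\le C\ell^Cy$, and $x\asymp y$ for $y/C\le x\le Cy$. A quantity is *negligible* if it is $O(L^{-K})$ for every $K$. For $0<\lambda<1$, put
$$\Psi_\lambda(x)=\min\{x^2/L,\ (x^2/L)^\lambda\}.$$

#### False alarms from a deterministic start

Let $Z(n)$ be the partial sums of i.i.d. standard normal errors. Put $M(n)=Z(n)/n$ and $H(n)=M(n)-M(n-1)$. By the classical Helmert transformation, the $H(n)$, $n\ge2$, are independent, and $(H(2),\dots,H(n))$ is independent of
$$\mathcal G_n=\sigma\big(M(n),H(n+1),H(n+2),\dots\big).$$
Moreover, $\sqrt b\,(M(n)-M(b))$, $n\ge b$, has the law of $W(1-b/n)$, $n\ge b$.

For a historic data set of length $b$, the distances of $\Gamma$ to the two critical curves are
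$$U^\pm(b,n)=n\big(c/\sqrt b\mp(M(n)-M(b))\big).$$
Let $\tau(b)$ be the first $n>b$ at which one of them is negative. The *chain from $b$* is the Markov chain $b,\tau(b),\tau^2(b),\dots$. It is a function of $H(n)$, $n>b$.

For $b\le L$, let $b^*$ be the last term of this chain not exceeding $L$, and put $G^\pm(b)=U^\pm(b^*,L)$. These two *gaps* have the same law, and
$$0\le G^\pm(b)\le2cL/\sqrt{b^*}\le2cL/\sqrt b.\tag{5.4}$$

**Lemma 2.** *Let $n>b$. On $\{\tau(b)>n\}$, the variable $U^\pm(b,n)$ has a sub-probability density bounded by*
$$C\big(1+\sqrt{\log(n/b)}\big)\big(z+\sqrt{\log2n}\big)\,b/n^2$$
*for $0\le z\le cn/(2\sqrt b)$. If $n\ge2b$, the bound holds for all $z\ge0$.*

*Proof.* Put $k=n-b$, $t=k/n$ and $y=\sqrt{\log2n}$. Given $M(b)$, the sequence $U^\pm(b,b+i)$ is a Gaussian random walk from $c\sqrt b$ with unit variance and constant drift. Given also its value $z$ at $i=k$, it is a Brownian bridge observed at integer times, whatever the drift.

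If these observed values are nonnegative, the continuous bridge stays above $-y$ with conditional probability at least $1-ke^{-2y^2}\ge1/2$. The reflection principle therefore gives
$$P\big(\tau(b)>n\mid U^\pm(b,n)=z\big)\le4(c\sqrt b+y)(z+y)/k.$$
The density of $U^\pm(b,n)$ is
$$\frac{\sqrt b}{n\sqrt{2\pi t}}\exp\Big(-\frac{(c-z\sqrt b/n)^2}{2t}\Big).$$
Multiply the two expressions. In both stated cases $t^{-3/2}$ times the exponential is bounded, and $y^2/b\le1+\log(n/b)$. ∎

For $\ell^3\le b\le n\le L$, we obtain three consequences:
$$P\big(\tau(b)>n,\ U^\pm(b,n)\in[i-1,i]\big)\lesssim bi/n^2,\qquad1\le i\le cn/(2\sqrt b),\tag{5.5}$$
$$P\big(\tau(b)>n,\ U^\pm(b,n)\le x\big)\lesssim\min(1,bx^2/n^2),\qquad x\ge1,\tag{5.6}$$
$$P(\tau(b)=n)\lesssim b/n^2.\tag{5.7}$$
Bound (5.5) follows from Lemma 2, the event being empty if $n=b$. Bound (5.6) follows by summation, and it is trivial if $\lceil x\rceil>cn/(2\sqrt b)$. For (5.7), note that
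$$\tau(b)=n\quad\Longrightarrow\quad\tau(b)>n-1\ \text{ and }\ \min_\pm U^\pm(b,n-1)\le(n-1)|H(n)|.\tag{5.8}$$
Outside an event of negligible probability, $(n-1)|H(n)|\le\ell$, so (5.6) applies.

**Lemma 3.** *The following hold for all sufficiently large $b$.*

*a) If $0<\lambda<\zeta$, then $\sum_{i\ge0}\mathrm E[\tau^i(b)^\lambda;\ \tau^i(b)<\infty]\le Cb^\lambda$.*

*b) If $\zeta<\lambda<1$, $b\le L/2$ and $0<x\le2cL/\sqrt b$, then $P(G^\pm(b)\le x)\ge p\,(b/L)^\lambda\Psi_\lambda(x)$.*

*Proof.* a) Realize $\tau(b)$ for all $b$ with one Wiener process. The grid $\{1-b/n\}$ has mesh at most $1/b$. Hence, almost surely as $b\to\infty$,
$$(\tau(b)/b)^\lambda1_{\{\tau(b)<\infty\}}\to(1-T)^{-\lambda}1_{\{T<1\}}.$$

Given the path up to $n$ with $U^\pm(b,n)=z$, the corresponding curve is crossed later with probability at most $e^{-z^2/(2n)}$. Integrating against the bound of Lemma 2 gives, for $n\ge2b$,
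$$P(n<\tau(b)<\infty)\le C\big(1+\sqrt{\log(n/b)}\big)\,b/n.$$
This implies uniform integrability for $\lambda<1$. Thus $b^{-\lambda}\mathrm E[\tau(b)^\lambda;\tau(b)<\infty]\to\rho(\lambda)<1$, and a) follows by the Markov property.

b) Choose $A>1$ with $\mathrm E[(1-T)^{-\lambda};\,T<1-1/A]>1$. For large $b$ we then have $\mathrm E[\tau(b)^\lambda;\,\tau(b)\le Ab]\ge b^\lambda$.

Let $v\ge b$. Send the chain to $0$ as soon as one step has a ratio above $A$, and stop it at $0$ or on entering $[v/A,v]$. It stops within $v$ steps, and its $\lambda$th power is a submartingale. Hence
$$P(\text{the chain from $b$ visits }[v/A,v])\ge(b/v)^\lambda.$$

If $x\ge2c\sqrt{AL}$, take $v=A(2cL/x)^2\in[b,L]$. By (5.4), a visit implies $G^\pm(b)\le x$, which gives the claim.

Otherwise take $v=L/2$. For every $b'\in[L/(2A),L/2]$, (5.3) with $t=1-b'/L$ gives
$$P\big(\tau(b')>L,\ U^\pm(b',L)\le x\big)\ge P\big(T>t,\ c-W(t)\le x\sqrt{b'}/L\big)\ge p\,x^2/L.$$
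The claim follows from the Markov property at the first visit. ∎

#### Passing a change point

Let $\mathcal F_j=\sigma(X_1,\dots,X_{t_j})$. When we work in segment $j$, the symbols $Z,M,H$ refer to its errors multiplied by $\operatorname{sign}\Delta_j$, extended to an infinite i.i.d. sequence. In segment $0$ no sign is needed. Let $\Omega_j$ be the event that
$$|Z(n)|\le\ell\sqrt n\quad\text{and}\quad|Z(n)-Z(n-1)|\le\ell\qquad\text{for all }n\le L.$$
Its complement has negligible probability.

Suppose that change $j-1$ is not missed. At time $t_j$, let $G_j$ be the gap in the direction of change $j$, and let $G_j'$ be the other gap. Let $\bar\varepsilon$ be the mean error of segment $j-1$ multiplied by $\operatorname{sign}\Delta_j$. By (1.1), $D_j$ is the first $l\le L$, if there is one, with
$$Q(l):=\frac L{L+l}\big(l(\Delta-\bar\varepsilon)+Z(l)\big)\notin[-G_j',G_j].$$
Furthermore,
$$Q(l)>G_j\iff Z(l)+l\delta_j>G_j,\qquad\delta_j=\Delta-\bar\varepsilon-G_j/L.$$

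We call $j$ *admissible* if change $j-1$ is not missed and $|\bar\varepsilon|\le\Delta/8$. We call it *regular* if in addition $G_j,G_j'\in[\ell^4,L/\ell]$. Both events belong to $\mathcal F_j$.

If $j$ is regular, then $\delta_j\in[3\Delta/4,2\Delta]$. On $\Omega_j$ we then have $Q(l)\ge-C\ell^2>-G_j'$ for all $l\le L$. So the alarm occurs at the upper curve, and
$$D_j\asymp G_j,\qquad0<Z(D_j)+D_j\delta_j-G_j\le2\ell.\tag{5.9}$$

**Lemma 4.** *Let $0<\lambda<\zeta$ and $x\ge1$. If $j$ is regular, or if $j=0$ and $G_0:=m$, then*
$$P\big(\Omega_j,\ \min(G_{j+1},G_{j+1}')\le x\ \big|\ \mathcal F_j\big)\lesssim(G_j/L)^\lambda\,\Psi_\lambda(x).$$

*Proof.* Condition on $\mathcal F_j$, and drop the index from $G_j$, $D_j$ and $\delta_j$. On $\Omega_j$ we have $D\in[G/C_0,C_0G]$ for a constant $C_0$. We first show that, for $n\le L$ and $y\ge1$,
$$P\big(\Omega_j,\ D\le n<\tau(D),\ U^\pm(D,n)\le y\ \big|\ \mathcal G_n\big)\lesssim Gy^2/n^2.\tag{5.10}$$
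For $j=0$ this follows from (5.6). Let $j\ge1$. We may assume $\lceil y\rceil\le cn/(2\sqrt{C_0G})$, since otherwise the right side is bounded below.

Fix a positive integer $i\le\lceil y\rceil$. Suppose that $\Omega_j$ holds, $D=b\le n$ and $U^\pm(b,n)\in[i-1,i]$. Then (5.9) and the definition of $U^\pm$ give
$$M(b)=\frac Gb-\delta+O(\ell/G),\qquad M(b)=M(n)\mp\frac c{\sqrt b}\pm\frac in+O(1/G).$$
Hence
$$\frac Gb\pm\frac c{\sqrt b}=\delta+M(n)\pm\frac in+O(\ell/G).$$
On $[G/C_0,C_0G]$, the left side has derivative at most $-1/(CG)$ in $b$. So $b$ lies in a $\mathcal G_n$-measurable set of $O(\ell)$ integers. For each fixed $b$, the event in (5.5) is independent of $\mathcal G_n$. Summing (5.5) over this set and over $i$ proves (5.10).

*No false alarm.* By (5.10) with $n=L$, the event $\tau(D)>L$ contributes
$$\lesssim\min(1,Gx^2/L^2)\le(G/L)^\lambda\Psi_\lambda(x).$$

*At least one false alarm.* On $\Omega_j$ we have $(n-1)|H(n)|\le2\ell$. Thus (5.8) and (5.10) give
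$$P(\Omega_j,\ \tau(D)=n\mid\mathcal G_{n-1})\lesssim G/n^2.$$
On this event the next gaps are $G^\pm(n)$, which are $\mathcal G_{n-1}$-measurable. The contribution is therefore
$$\lesssim\sum_{G/C_0\le n\le L}\frac G{n^2}\,P\big(\min_\pm G^\pm(n)\le x\big)=\sum_{b\le L}u(b)\,P\big(\tau(b)>L,\ \min_\pm U^\pm(b,L)\le x\big),$$
where
$$u(b)=\sum_{G/C_0\le n\le L}\frac G{n^2}\,P(\text{the chain from $n$ visits }b).$$

Lemma 3a) gives $\sum_bu(b)b^\lambda\le CG^\lambda$. Decomposing according to the previous state and using (5.7), we get for $G/C_0\le b\le L$
$$u(b)\lesssim\frac G{b^2}+\frac1{b^2}\sum_{b'<b}u(b')\,b'\le CG^\lambda b^{-1-\lambda}.$$
By (5.6), the contribution is
$$\lesssim G^\lambda\sum_{b\le L}b^{-1-\lambda}\min(1,bx^2/L^2)\le C(G/L)^\lambda\Psi_\lambda(x),$$
where the last step splits the sum at $b=L^2/x^2$. ∎

**Lemma 5.** *Let $j$ be admissible, and condition on $\mathcal F_j$.*

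*a) With probability at least $p$, either change $j$ is missed, or $j+1$ is admissible and*
$$D_j\asymp1+G_j,\qquad G_{j+1}\asymp L/\sqrt{1+G_j}.$$

*b) Fix $0<\eta<1/10$, put $\mathcal I=[L^{2/3-\eta},L^{2/3+\eta}]$, and suppose that $G_j\in\mathcal I$. Then for all $x>0$, up to a negligible term,*
$$P(j+2\text{ is admissible},\ G_{j+2}\le x)\ge p\min_{b\in\mathcal I}P(G^+(b)\le x).$$

*Proof.* a) Let $g=1+G_j$ and $0<\epsilon\le\Delta/8$. Consider the events
$$\{|Z(l)|\le\epsilon l\text{ for all }l\},\qquad\{|Z(l)|\le\epsilon(\sqrt g+l/\sqrt g)\text{ for all }l\}.$$
The first has positive probability. The second has probability at least $P(\sup_t|W(t)|/(1+t)\le\epsilon)>0$. By the Gaussian correlation inequality [15], symmetric convex events are nonnegatively correlated under a centered Gaussian law. So both occur with probability at least $p=p(\epsilon)$.

In that case $3\Delta l/8\le Q(l)\le5\Delta l/4$ for $l\le L$. Hence either change $j$ is missed or $D_j\asymp g$, with constants not depending on $\epsilon$. In the second case, a small enough $\epsilon$ ensures $|M(n)|\le c/(4\sqrt{D_j})$ for all $n\ge D_j$. Then there is no false alarm, both gaps are $\asymp L/\sqrt{D_j}$, and $|M(L)|\le\Delta/8$.

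b) We use segment $j$ to give $G_{j+1}$ a density. This density then decouples $D_{j+1}$ from the errors of segment $j+1$.

*Segment $j$.* Since $G_j=o(L)$, the proof of a) shows that, with probability at least $p$,
$$b_0:=D_j\asymp G_j\qquad\text{and}\qquad|M(b_0)|\le c/(4\sqrt{b_0}).$$
Condition on such data up to time $t_j+b_0$, and now orient the errors by $\operatorname{sign}\Delta_{j+1}$. Put $k=L-b_0$ and $\widetilde Z(i)=Z(b_0+i)-Z(b_0)$. The event
$$\Big\{\big|\widetilde Z(i)-\tfrac ik\widetilde Z(k)\big|\le\frac{c(b_0+i)}{2\sqrt{b_0}}\text{ for all }i\le k\Big\}$$
is independent of $\widetilde Z(k)$. It has probability at least $p$, because it holds whenever $|\widetilde Z(i)|\le c(b_0+i)/(4\sqrt{b_0})$ for all $i$.

Let $E$ be its intersection with $\{|\widetilde Z(k)|\le\sqrt L\}$. On $E$ the monitoring statistic satisfies
$$|\widetilde Z(i)-iM(b_0)|\le\tfrac78\,c(b_0+i)/\sqrt{b_0},\qquad i\le k.$$
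So there is no false alarm, $j+1$ is regular, and
$$G_{j+1}=G^0-\widetilde Z(k),\qquad\delta_{j+1}=\delta:=\Delta-c/\sqrt{b_0}-M(b_0),$$
where $G^0=cL/\sqrt{b_0}+kM(b_0)\asymp L/\sqrt{b_0}$. Both $G^0$ and $\delta$ are fixed by the conditioning. On $E$, the gap $G_{j+1}$ has a sub-probability density of at least $p/\sqrt L$ on $[G^0-\sqrt L,G^0+\sqrt L]$.

*Segment $j+1$.* Now $Z,M,H$ refer to this segment. There are $\asymp\sqrt L$ integers $b$ with $|b\delta-G^0|\le\sqrt L/2$, and they all lie in $\mathcal I$. For each of them, let
$$\Lambda_b=\{Z(l)-lM(b)\le(b-l)\Delta/4\text{ for }0\le l<b\}.$$
This event depends only on $H(2),\dots,H(b)$, so it is independent of $G^\pm(b)$. It has probability at least $p$, because it holds whenever $|Z(b)-Z(l)|\le(b-l)\Delta/8$ for $0\le l<b$.

Put $S(l)=Z(l)+l\delta$. On $\Lambda_b\cap\Omega_{j+1}$ we have $|S(b)-G^0|\le\sqrt L-\Delta$, and for $l<b$
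$$S(b)-S(l)\ge(b-l)\big(\delta+M(b)-\Delta/4\big)\ge\Delta/4.$$
So $D_{j+1}=b$ as soon as $E$ holds and $G_{j+1}\in[S(b)-\Delta/4,S(b))$. Given the errors of segment $j+1$, this has probability at least $p/\sqrt L$. Consequently,
$$P\big(\Omega_{j+1},\ D_{j+1}=b,\ G_{j+2}\le x\big)\ge\frac p{\sqrt L}\Big(P(\Lambda_b)\,P(G^+(b)\le x)-P(\Omega_{j+1}^c)\Big).$$
On this event $j+2$ is admissible. Summing over $b$ proves b). ∎

**Proof of Theorem 3.** For $0\le y\le2/3$, we have $L^{-\lambda/3}\Psi_\lambda(L^y)=L^{-I_\lambda(y)}$, where
$$I_\lambda(y)=\lambda/3+\max\{1-2y,\ \lambda(1-2y)\}.$$
The function $I_\zeta$ decreases strictly from $1+\zeta/3$ to $0$. For $0<\vartheta<1+\zeta/3$, let $y_\vartheta$ solve $I_\zeta(y)=\vartheta$. Then $\varphi(\vartheta)=1-y_\vartheta/2$.

*Upper bound for the delays.* Fix $0<\lambda<\zeta$. Let $E_j$ be the event that $1,\dots,j$ are regular and $\Omega_0,\dots,\Omega_{j-1}$ hold. Put
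$$A_j=\mathrm E\big[(G_j/L^{2/3})^\lambda;\,E_j\big].$$
On $E_j\cap\Omega_j$, (5.4) and (5.9) give
$$\max(G_{j+1},G_{j+1}')\le CL/\sqrt{G_j}\le L/\ell.\tag{5.11}$$
So on this event $E_{j+1}$ can fail only through a gap below $\ell^4$. By Lemma 4, for $x\ge1$,
$$P\big(E_j\cap\Omega_j,\ \min(G_{j+1},G'_{j+1})\le x\big)\lesssim A_jL^{-\lambda/3}\Psi_\lambda(x)\le A_j\,(x/L^{2/3})^{2\lambda}.\tag{5.12}$$

Combining (5.11) and (5.12),
$$A_{j+2}\le C\,\mathrm E\big[(G_{j+1}/L^{2/3})^{-\lambda/2};\,E_{j+1}\big]\lesssim\int_0^\infty\min(1,A_js^{-4})\,ds=\tfrac43A_j^{1/4}.$$
Since $A_0,A_1\le C$ and the exponent $1/4$ is below one, this gives $\sup_jA_j\lesssim1$.

Let $0<y<y_\vartheta$, and choose $\lambda<\zeta$ with $I_\lambda(y)>\vartheta$. Sum (5.12) with $x=L^y$ over $j\le L^\vartheta$. With probability tending to one, $E_j\cap\Omega_j$ holds and $G_j>L^y$ for all these $j$. By (5.9) and (5.11),
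$$\max_{j\le L^\vartheta}D_j\le CL^{1-y/2}<L.$$
Letting $y\uparrow y_\vartheta$ gives the upper bound in a). As no change is missed on this event, we also obtain the lower bound for $J^*$ in b).

*Lower bound for the delays.* Fix $0\le y<2/3$, $\zeta<\lambda<1$ and $0<\eta<\min(1/10,2/3-y)$. Start from any admissible $j$, and note that $G_j\le2cL$.

Each application of Lemma 5a) maps $d=\log(1+G_j)/\log L$ to $1-d/2+o(1)$. After a fixed number $K=K(\eta)$ of applications, either a change has been missed or the gap lies in $\mathcal I$. Now apply Lemmas 5b) and 3b). With conditional probability at least $pL^{-I_\lambda(y)-\eta}$, either a change has been missed or
$$j'=j+K+2\ \text{ is admissible and }\ G_{j'}\le\Delta L^y/4.\tag{5.13}$$
From (5.13), two further applications of Lemma 5a) give, with probability at least $p$, a missed change or $D_{j'+1}\ge L^{1-y/2}/C$.

If $y>y_\vartheta$, choose $\lambda$ and $\eta$ with $I_\lambda(y)+\eta<\vartheta$. Divide the first $L^\vartheta$ changes into blocks of length $K+4$. As long as no change is missed, every block starts at an admissible index, except on an event of negligible probability. Successive conditioning gives
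$$P\Big(\max_{j\le L^\vartheta}D_j<L^{1-y/2}/C\Big)\le\big(1-pL^{-I_\lambda(y)-\eta}\big)^{\lfloor L^\vartheta/(K+4)\rfloor}+o(1)\to0.$$
Letting $y\downarrow y_\vartheta$ completes the proof of a).

*Upper bound for $J^*$.* Take $y=0$ in (5.13), so that $G_{j'}\le\Delta/4$. Let $\varepsilon_1,\dots,\varepsilon_{2L}$ be the errors of segments $j'$ and $j'+1$, multiplied by $\operatorname{sign}\Delta_{j'}$, and put $e=\operatorname{sign}(\Delta_{j'}\Delta_{j'+1})$. Since $\Delta<4c$, we can choose $0<\epsilon\le\Delta/8$ with $\Delta/4+2\epsilon<c$. With probability at least $p$,
$$|\varepsilon_1-e\Delta/4|\le\epsilon\qquad\text{and}\qquad\Big|\sum_{i=2}^n\varepsilon_i\Big|\le\epsilon(n-1)\quad\text{for all }n\le2L.$$

On this event $Q(1)>\Delta/4$, so $D_{j'}=1$ and the new historic data set is a single observation. For $n\le2L$, the mean of the first $n$ observations after $t_{j'}$ differs from this observation by
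$$\Big|e\Delta\frac{(n-L)_+}n-\frac{n-1}n\,\varepsilon_1+\frac1n\sum_{i=2}^n\varepsilon_i\Big|\le\frac\Delta4+2\epsilon+O(1/L)<c.$$
There is thus no further alarm up to $t_{j'+2}$, and change $j'+1$ is missed.

Each block with an admissible start therefore contains a missed change with conditional probability at least $pL^{-1-\lambda/3-\eta}$. The same blocking argument gives $P(J^*\le L^\vartheta)\to1$ for every $\vartheta>1+\zeta/3$, which proves b). ∎
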